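# State-dependent Volterra sweeping processes beyond subsmoothness and contractivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the existence of solutions for state-dependent Volterra sweeping processes whose moving sets are merely closed and may have an arbitrarily large Lipschitz constant in the state. The usual contraction hypothesis is replaced by a one-sided bound or, more generally, by an angle condition between the normals of the moving set and those of its set of fixed points. Subsmoothness is replaced by the stability of tangent directions with respect to the state, and compactness by a condition that also covers monotone data. For subsmooth sets, the angle condition is necessary and sufficient for solvability with a linearly bounded reaction. A planar example shows that the stability of tangent directions cannot be omitted.

## 1. Introduction

A sweeping process describes a point that is kept inside a moving set by a normal reaction. In many models the set depends on the point itself, and the applied force depends on the past of the motion. Given a separable Hilbert space $\mathcal H$ and $I=[0,T]$, this leads to the problem

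$$
\begin{cases}
\dot x(t)\in -N(C(t,x(t));x(t))+F(t,x(t))+\displaystyle\int_0^t g(t,s,x(s))\,ds&\text{a.e. }t\in I,\\
x(0)=x_0\in C(0,x_0),
\end{cases}\tag{1}
$$

where $N$ is the Clarke normal cone. Solutions are absolutely continuous and satisfy $x(t)\in C(t,x(t))$ for all $t$. The existence theorem of Pérez-Aros, Torres-Valdebenito and Vilches [23, Theorem 5.1] allows $F$ to be unbounded. It requires $g$ to be Lipschitz on bounded sets, and it makes three assumptions on $C$:

- For the Hausdorff distance, $C$ is absolutely continuous in time and $L$-Lipschitz in the state, with $L<1$.
- The sets $C(t,x)$ are equi-uniformly subsmooth.
- For bounded $A$, the bounded subsets of $C(t,A)$ are relatively compact.

Hypotheses of this type run through the state-dependent theory of Moreau's process [20]. See [19] for convex sets, [7] for prox-regular sets, [15, 18] for subsmooth sets, and [14, 21, 22] for history-dependent, truncated and degenerate variants. Recently, Jourani, Narváez and Vilches [16, 17] transferred the compactness assumption to $F$, for prox-regular sets independent of the state. Arbitrary closed sets were treated by Benabdellah [2], Colombo and Goncharov [9] and Thibault [25], also without state dependence. Our purpose is to weaken all three assumptions at once.

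In the first part of the paper, we study integro-differential inclusions with oblique reflection. The motivation is that (1) confines the state to the *feasible set*

$$K(t):=\{x\in\mathcal H: x\in C(t,x)\},\tag{2}$$

by a reaction which is normal to $C(t,x)$ but in general oblique to $K(t)$. We prove existence under an angle condition (Theorem 4.2), and we show that this condition is necessary, with the same constant (Theorem 4.3). In finite dimensions, angle conditions are classical for the Skorokhod problem [3, 10, 12]. The viability approach to that problem is due to Frankowska [12]; see [13] for viability with measurable data.

The second part contains the main result, Theorem 5.1, which improves [23, Theorem 5.1] in the following ways.

- The constant $L$ is arbitrary. Only a one-sided Lipschitz constant has to be less than $1$, and even this can be replaced by the angle condition.
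- No regularity is imposed on the individual sets. We only ask that tangent directions be stable under changes of the state. This holds for equi-uniformly subsmooth families, and also for state-dependent invertible affine images of arbitrary closed sets.
- Ball-compactness of $K(t)$ is enough, and then $g$ need only be continuous in the state. More generally, one condition covers both compact and monotone data, including the setting of [16].

For subsmooth families, Theorem 5.2 turns this result into a characterization. The third part shows by examples that the hypotheses are sharp.

Sections 2 and 3 contain the background, the hypotheses and four lemmas. The three parts just described occupy Sections 4, 5 and 6.

## 2. Mathematical preliminaries

We write $\mathbb B$ for the closed unit ball, $B(x,r):=x+r\mathbb B$, and $\rightharpoonup$ for weak convergence. The space $\mathcal H$ with its weak topology is $\mathcal H_w$. We set $\Delta:=\{(t,s):0\le s\le t\le T\}$. A set is *ball-compact* if its intersection with each closed ball is compact.

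### 2.1. Elements of differential inclusions

The Dunford–Pettis theorem and Mazur's lemma give the following standard fact.

**Lemma 2.1.** *Let $v_n\in L^1(I;\mathcal H)$ satisfy $\|v_n(t)\|\le\psi(t)$ a.e., with $\psi$ integrable. Then $(v_n)$ has a weakly convergent subsequence. If $v_n\rightharpoonup v$ in $L^1(I;\mathcal H)$, then $\int_0^tv_n\rightharpoonup\int_0^tv$ for all $t$, and for a.e. $t$,*
$$\langle v(t),h\rangle\le\limsup_n\langle v_n(t),h\rangle\quad\text{for all }h\in\mathcal H .$$

### 2.2. Elements of nonlinear analysis

The Hausdorff measure of noncompactness $\beta(A)\in[0,+\infty]$ is the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $A$. If $(v_n)$ is bounded and $x_n\rightharpoonup x$, then

$$
\begin{gathered}
\beta(\{x_n\}_n)\le\limsup_n\|x_n-x\|,\\
\limsup_n\langle v_n,x_n-x\rangle\le\beta(\{v_n\}_n)\limsup_n\|x_n-x\|.
\end{gathered}\tag{3}
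$$

The first inequality is immediate. For the second, cover $\{v_n\}_n$ by finitely many balls and use weak convergence against their centers.

### 2.3. Tools from variational analysis

Let $S$ be nonempty and closed, with distance function $d_S=d(\cdot,S)$, and let $x\in S$. The Clarke tangent cone $T(S;x)$ consists of the $h$ such that $d_S(z_n+s_nh)/s_n\to0$ whenever $S\ni z_n\to x$ and $s_n\downarrow0$. Its polar is $N(S;x)$. The proximal normal cone $N^P(S;x)\subset N(S;x)$ consists of the $p$ for which there is $\gamma\ge0$ with $\langle p,z-x\rangle\le\gamma\|z-x\|^2$ for all $z\in S$. It suffices to check this for $z$ near $x$. The Clarke and proximal subdifferentials are denoted by $\partial$ and $\partial_P$.

We use three known results.

**(P1)** ([5], [8, Section 1.6]) If $x\in S$, then $\partial_Pd_S(x)=N^P(S;x)\cap\mathbb B$. If $x\notin S$ and $p\in\partial_Pd_S(x)$, then $x$ has a nearest point $z\in S$, and $p$ is a unit vector of $N^P(S;z)$.

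**(P2)** (Clarke–Ledyaev mean value inequality [8, Section 3.2]) Let $\varphi:\mathcal H\to\mathbb R$ be Lipschitz, let $Y$ be nonempty, closed, bounded and convex, and let $y\in\mathcal H$. Given $\theta<\inf_Y\varphi-\varphi(y)$ and $\epsilon>0$, there are $u\in\operatorname{co}(\{y\}\cup Y)+\epsilon\mathbb B$ and $p\in\partial_P\varphi(u)$ such that $\theta<\langle p,y'-y\rangle$ for all $y'\in Y$.

**(P3)** (Stegall's principle [8, Section 1.4]) Let $\varphi$ be continuous and bounded below on a nonempty closed bounded subset of a Hilbert space. Then $\varphi+\langle\alpha,\cdot\rangle$ attains its minimum on that subset for a dense set of vectors $\alpha$.

A family of closed sets is *equi-uniformly subsmooth* if for each $\epsilon>0$ there is $\delta>0$ such that every member $S$ satisfies

$$\langle\xi,z'-z\rangle\le\epsilon\|z'-z\|\quad\text{for }z,z'\in S,\ \|z'-z\|<\delta,\ \xi\in N(S;z)\cap\mathbb B.\tag{4}$$

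For such sets, $N(S;z)\cap\mathbb B=\partial d_S(z)$; see [1]. The set $S$ is *$\rho$-prox-regular* if $\langle\xi,z'-z\rangle\le\|z'-z\|^2/(2\rho)$ for all $z,z'\in S$ and $\xi\in N(S;z)\cap\mathbb B$.

## 3. Technical assumptions and lemmas

In Sections 3 and 4, $K:I\rightrightarrows\mathcal H$ is any map with closed values, and $D(t,x)$ is a set of reaction directions defined for $x\in K(t)$. We write
$$a(t,x):=a_0(t)+a_1(t)\|x\|,\qquad c(t,x):=c_0(t)+c_1(t)\|x\|,$$
where $a_0,a_1,c_0,c_1$ are nonnegative integrable functions.

$(\mathcal H^F)$ The values of $F$ are nonempty, closed and convex. For a.e. $t$, the graph of $F(t,\cdot)$ is sequentially closed in $\mathcal H\times\mathcal H_w$. For each $x$, there is a measurable $f$ with $f(t)\in G(t,x):=F(t,x)\cap c(t,x)\mathbb B$ a.e.

$(\mathcal H^g)$ The map $g:\Delta\times\mathcal H\to\mathcal H$ is measurable in $(t,s)$ and continuous in $x$, and $\|g(t,s,x)\|\le\sigma(t,s)(1+\|x\|)$ with $\sigma\in L^1(\Delta)$.

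$(\mathcal H^K)$ For each $r>0$ there is $h_r>0$ such that
$$d(x,K(t))\le\int_s^ta(\tau,x)\,d\tau\quad\text{if }0\le t-s\le h_r\text{ and }x\in K(s)\cap r\mathbb B .$$

$(\mathcal H^D)$ The sets $D(t,x)$ are closed and convex, and $0\in D(t,x)\subset\mathbb B$. The set $\mathcal G:=\{(t,x,\xi):x\in K(t),\ \xi\in D(t,x)\}$ is Lebesgue$\,\otimes\,$Borel measurable, and its sections $\mathcal G_t$ are sequentially closed in $\mathcal H\times\mathcal H_w$.

$(\mathcal A_\kappa)$ (*Angle condition*, with $\kappa\in\,]0,1]$.) For a.e. $t$, all $x\in K(t)$ and all $p\in N^P(K(t);x)$, there is $\xi\in D(t,x)$ with $\langle p,\xi\rangle\ge\kappa\|p\|$.

$(\mathcal H^c)$ For each $r>0$ there are nonnegative $k\in L^1(I)$, $\mu\in L^1(\Delta)$ and $k_0\in\mathbb R$ with the following property for a.e. $s$. If $x_n\in r\mathbb B$, $x_n\rightharpoonup x$, $d(x_n,K(s))\to0$ and $\varrho:=\limsup_n\|x_n-x\|$, then:

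- (a) $\limsup_n\langle v_n,x_n-x\rangle\le k(s)\varrho^2$ for every bounded sequence $v_n\in F(s,x_n)$;
- (b) $\beta(\{g(t,s,x_n)\}_n)\le\mu(t,s)\varrho$ for all $t\in[s,T]$;
- (c) $\limsup_n\langle\xi_n,x-x_n\rangle\le k_0\varrho^2$ whenever $(x_n,\xi_n)\in\mathcal G_s$ for all $n$.

The last assumption is automatic in finite dimensions. Our first lemma shows that it contains the usual compactness and monotonicity hypotheses. In (ii)–(iv), the conditions are required for each $r>0$ and almost every time, with integrable coefficients that may depend on $r$. For differential equations, sums as in (ii) were studied by Schmidt [24].

**Lemma 3.1.** *Assume $(\mathcal H^g)$ and $(\mathcal H^D)$.*

*(i) If $K(t)$ is ball-compact for a.e. $t$, then $(\mathcal H^c)$ holds.*

*(ii) Condition (a) holds if $F=F_1+F_2$, where $\beta(F_2(t,A))\le k(t)\beta(A)$ for $A\subset r\mathbb B$, and*
$$\langle v-v',x-x'\rangle\le k(t)\|x-x'\|^2\quad\text{for }x,x'\in r\mathbb B,\ v\in F_1(t,x),\ v'\in F_1(t,x').$$
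*Condition (b) holds if, for a.e. $s$, one has $\beta(g(t,s,A))\le\mu(t,s)\beta(A)$ for all $t\ge s$ and $A\subset r\mathbb B$.*

*(iii) Condition (c) holds if $D(t,K(t)\cap r\mathbb B)$ is relatively compact.*

*(iv) Condition (c) holds if $K$ is given by (2), $D(t,x)\subset N(C(t,x);x)$, and $\{C(t,y):y\in r\mathbb B\}$ is a family of $\rho$-prox-regular sets which is totally bounded for the Hausdorff distance. Here $\rho>0$ is independent of $t$.*

*Proof.* In case (i), the sequences in $(\mathcal H^c)$ converge strongly, so all three left-hand sides vanish. The assertions about $F_2$ and $g$, as well as (iii), follow from (3).

For the remaining cases, let $(v_n)$ be bounded, let $k\ge0$, and suppose that
$$\limsup_{n,m\to\infty}\big(\langle v_n-v_m,x_n-x_m\rangle-k\|x_n-x_m\|^2\big)\le0.\tag{5}$$
Put $q:=\limsup_n\langle v_n,x_n-x\rangle$. Pass to a subsequence along which $q$ is a limit, $(v_n)$ converges weakly, and $\|x_n-x\|\to\varrho'\le\varrho$. Letting $m\to\infty$ and then $n\to\infty$ in (5) gives $2q\le2k\varrho'^2$. Hence $q\le k\varrho^2$.

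This applies to the $F_1$-components of a bounded sequence $v_n\in F(t,x_n)$. They are bounded because the $F_2$-components are. Thus (ii) holds.

In case (iv), take a subsequence realizing the upper limit in (c), along which the Hausdorff distance $\epsilon_{nm}$ between $C(t,x_n)$ and $C(t,x_m)$ tends to $0$. Then
$$\langle\xi_n,x_m-x_n\rangle\le\tfrac1{2\rho}(\|x_m-x_n\|+\epsilon_{nm})^2+\epsilon_{nm}.$$
Adding the symmetric inequality gives (5) with $v_n=-\xi_n$ and $k=1/\rho$. ∎

The next lemma replaces the metric projection in Moreau's catching-up algorithm.

**Lemma 3.2.** *Assume $(\mathcal H^D)$, and let $t$ be a time at which the property in $(\mathcal A_\kappa)$ holds. Suppose that $d(y,K(t))\le\kappa\lambda$, and set $W:=\operatorname{co}D(t,K(t)\cap B(y,4\lambda))$. Then*
$$\inf\{\|y-\lambda\xi-z\|:\xi\in W,\ z\in K(t)\}=0 .$$

*Proof.* Write $S=K(t)$. We have $0\in W$, and the case $\lambda=0$ is trivial. Let $\lambda>0$. The set $Y:=y-\lambda\overline W$ is closed, bounded and convex, and it contains $y$.

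Suppose that $m:=\inf_Yd_S>0$. Apply (P2) to $d_S$ with $\theta=-\kappa\lambda<m-d_S(y)$ and $\epsilon<\min\{m,\lambda/2\}$. We obtain $u\in Y+\epsilon\mathbb B$ and $p\in\partial_Pd_S(u)$ such that $\langle p,\xi\rangle<\kappa$ for all $\xi\in W$. Since $u\notin S$, (P1) shows that $p$ is a unit proximal normal at a nearest point $z\in S$ of $u$. Moreover,
$$\|z-y\|\le2\|u-y\|+d_S(y)\le3\lambda+2\epsilon\le4\lambda .$$
Hence $D(t,z)\subset W$, which contradicts the angle condition. ∎

Since $D$ is only measurable in time, the nodes of the algorithm must be chosen with care. The use of measurability of normal cones to handle nonregular sets goes back to [2, 9]. The version below also keeps track of sequences that converge only weakly.

**Lemma 3.3.** *Assume $(\mathcal H^D)$ and fix $r>0$. There are compact sets $E_j\subset I$, $j\in\mathbb N$, whose union has full measure, with the following property. Let $t_n\to t$ in some $E_j$, and let $(z_n,\xi_n)\in\mathcal G_{t_n}$ with $\|z_n\|\le r$ and $z_n\rightharpoonup x$. Then there are $(z_n',\xi_n')\in\mathcal G_t$ with $\|z_n'\|\le r$ such that*

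$$
\begin{gathered}
z_n'\rightharpoonup x,\qquad \xi_n'-\xi_n\rightharpoonup0,\qquad\|z_n'-x\|^2-\|z_n-x\|^2\to0,\\
\langle\xi_n',z_n'-x\rangle-\langle\xi_n,z_n-x\rangle\to0 .
\end{gathered}\tag{6}
$$

*In particular, if $z_n\to x$, then $x\in K(t)$ and*
$$\limsup_n\langle\xi_n,h\rangle\le\max_{\xi\in D(t,x)}\langle\xi,h\rangle\quad\text{for all }h\in\mathcal H.\tag{7}$$

*Proof.* Let $(e_i)$ be dense in $\mathbb B$. The continuous map
$$\Pi(z,\xi):=\big(\|z\|^2,\langle z,\xi\rangle,\langle z,e_1\rangle,\langle\xi,e_1\rangle,\langle z,e_2\rangle,\langle\xi,e_2\rangle,\dots\big)$$
sends $r\mathbb B\times\mathbb B$ into the compact space $Q:=[-(1+r)^2,(1+r)^2]^{\mathbb N}$. Fix a compatible metric $d_Q\le1$ on $Q$, and define
$$\phi(t,q):=\inf\{d_Q(q,\Pi(z,\xi)):(z,\xi)\in\mathcal G_t,\ \|z\|\le r\},$$
with $\inf\emptyset:=2$. This function is $1$-Lipschitz in $q$. It is measurable in $t$ by the projection theorem [6, Theorem III.23].

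By Lusin's theorem, there is a compact set $E_j$ with $|I\setminus E_j|<1/j$ on which $\phi(\cdot,q)$ is continuous for every $q$ in a countable dense subset of $Q$. Then $\phi$ is continuous, hence uniformly continuous, on $E_j\times Q$.

For $q_n:=\Pi(z_n,\xi_n)$ we have $\phi(t_n,q_n)=0$, and so $\phi(t,q_n)\to0$. We can therefore choose $(z_n',\xi_n')\in\mathcal G_t$, with $\|z_n'\|\le r$, such that each coordinate of $\Pi(z_n',\xi_n')-q_n$ tends to $0$. This gives (6). If $z_n\to x$, then $z_n'\to x$, and the last assertion follows from the closedness of $\mathcal G_t$. ∎

For a partition $0=t_0^n<\dots<t_{N_n+1}^n=T$, we write $\pi_n(t):=t_i^n$ and $\theta_n(t):=t_{i+1}^n$ on $[t_i^n,t_{i+1}^n[$, and $\pi_n(T):=t^n_{N_n}$. The proof of the last lemma is Doob's classical device of shifting a grid.

**Lemma 3.4.** *Let $E_j\subset I$, $j\in\mathbb N$, be compact, and let $Z$ be a null set. There are partitions of mesh at most $1/n$, with no interior node in $Z$, such that for every $j$ and a.e. $t\in E_j$ one has $\theta_n(t)\in E_j$ for all large $n$.*

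*Proof.* Let $\theta_{h,u}(t)$ be the first point of $u+h\mathbb Z$ strictly after $t$, and put $B_j(h,u):=\{t\in E_j:\theta_{h,u}(t)\notin E_j\}$. By Fubini's theorem and the continuity of translations in $L^1$,
$$\frac1h\int_0^h|B_j(h,u)|\,du=\frac1h\int_0^h|E_j\setminus(E_j-v)|\,dv\to0\quad\text{as }h\downarrow0 .$$
Also, $u+h\mathbb Z$ misses $Z$ for a.e. $u$. Hence there are $h_n\le1/n$ and $u_n$ such that $u_n+h_n\mathbb Z$ misses $Z$ and $\sum_{j\le n}|B_j(h_n,u_n)|<2^{-n}$. Take the points of this grid in $]0,T[$ as interior nodes, and apply the Borel–Cantelli lemma. ∎

## 4. Integro-differential inclusions with oblique reflection

For a bounded measurable function $u$, set
$$M[u](t):=a(t,u(t))+c(t,u(t))+\int_0^t\sigma(t,s)(1+\|u(s)\|)\,ds .$$
Given $x_0\in K(0)$, we look for an absolutely continuous $x$ and integrable $f,\chi$ such that

$$
\begin{cases}
\dot x(t)=-\chi(t)+f(t)+\displaystyle\int_0^tg(t,s,x(s))\,ds&\text{a.e.},\\
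f(t)\in G(t,x(t)),\quad\chi(t)\in\kappa^{-1}M[x](t)\,D(t,x(t))&\text{a.e.},\\
x(0)=x_0,\quad x(t)\in K(t)\text{ for all }t\in I.
\end{cases}\tag{8}
$$

Let $\eta_i(t):=a_i(t)+c_i(t)+\int_0^t\sigma(t,s)\,ds$ for $i=0,1$, and let $R$ solve
$$\dot R=(1+\kappa^{-1})(\eta_0+\eta_1R)+1,\qquad R(0)=\|x_0\|.$$
Put $\psi:=\dot R$ and $r:=R(T)+1$. We use the sets $E_j$ of Lemma 3.3 for this $r$, and the partitions of Lemma 3.4, with $Z$ the exceptional set of $(\mathcal A_\kappa)$. Note that
$$\omega_n:=\max_i\int_{t_i^n}^{t_{i+1}^n}\psi(t)\,dt\to0 .$$

**Theorem 4.1 (Approximation).** *Assume $(\mathcal H^F)$, $(\mathcal H^g)$, $(\mathcal H^K)$, $(\mathcal H^D)$ and $(\mathcal A_\kappa)$. For $n\ge1/h_r$ there are an absolutely continuous $x_n$ with $x_n(0)=x_0$, a measurable $f_n$, and step functions $\xi_n,e_n$ with the following properties, where $u_n:=x_n\circ\pi_n$ and $m_n:=\kappa^{-1}M[u_n]$.*

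*(i) Almost everywhere, $f_n(t)\in G(t,u_n(t))$, $\|\xi_n(t)\|\le1$, $\|e_n(t)\|\le1/n$, and*
$$\dot x_n(t)=-m_n(t)\xi_n(t)+f_n(t)+\int_0^tg(t,s,u_n(s))\,ds+e_n(t).$$

*(ii) One has $\|x_n\|\le R$ on $I$, and $\|\dot x_n\|$, $\|f_n\|$ and $m_n$ are a.e. bounded by $\psi$.*

*(iii) For all $t\in I$, $\|u_n(t)-x_n(t)\|\le\omega_n$ and $d(u_n(t),K(t))\le\omega_n$.*

*(iv) For $t<t^n_{N_n}$, $\ \xi_n(t)\in\operatorname{co}D\big(\theta_n(t),K(\theta_n(t))\cap B(u_n(t),5\omega_n)\big)$.*

*Proof.* We omit the index $n$ from the nodes. Suppose that the functions have been constructed up to $t_i$, with $x_n(t_i)\in K(t_i)$ and $\|x_n\|\le R$ on $[0,t_i]$. Then $u_n$ is known on $[0,t_{i+1}[$. Since $R$ is increasing, $M[u_n]\le\eta_0+\eta_1R$ there.

On $[t_i,t_{i+1}[$, choose a measurable selection $f_n$ of $G(\cdot,x_n(t_i))$, and set
$$w_n(t):=f_n(t)+\int_0^tg(t,s,u_n(s))\,ds,\quad y:=x_n(t_i)+\int_{t_i}^{t_{i+1}}w_n,\quad\lambda:=\int_{t_i}^{t_{i+1}}m_n .$$
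We have $a(t,u_n(t))+\|w_n(t)\|\le M[u_n](t)$. Hence $\|y-x_n(t_i)\|\le\lambda\le\omega_n$, and $(\mathcal H^K)$ gives $d(y,K(t_{i+1}))\le\kappa\lambda$.

If $i<N_n$, Lemma 3.2 provides $z\in K(t_{i+1})$ and $\xi\in\operatorname{co}D(t_{i+1},K(t_{i+1})\cap B(y,4\lambda))$ such that
$$e:=\frac{z-y+\lambda\xi}{t_{i+1}-t_i}\quad\text{satisfies}\quad\|e\|\le\frac1n .$$
If $i=N_n$, take $\xi=e=0$. Set $\xi_n=\xi$ and $e_n=e$ on $[t_i,t_{i+1}[$, and extend $x_n$ by the equation in (i).

When $i<N_n$, we get $x_n(t_{i+1})=z\in K(t_{i+1})$ and property (iv). In both cases,
$$\|\dot x_n\|\le(1+\kappa^{-1})M[u_n]+1\le\dot R,$$
so the induction continues and (ii) holds. Property (iii) follows from (ii) and $(\mathcal H^K)$. ∎

### 4.1. Sufficiency of the angle condition

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1 and $(\mathcal H^c)$, problem (8) has a solution with $\|x\|\le R$ on $I$ and $\|\dot x\|\le\psi$ a.e.*

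*Proof.* By Lemma 2.1, we may pass to a subsequence and find $x,f,\chi$ such that
$$\dot x_n\rightharpoonup\dot x,\qquad f_n\rightharpoonup f,\qquad m_n\xi_n\rightharpoonup\chi\qquad\text{in }L^1(I;\mathcal H),$$
and $x_n(t)\rightharpoonup x(t)$ for all $t$. The bounds on $x$ and $\dot x$ follow. The function
$$\varrho(t):=\limsup_n\|x_n(t)-x(t)\|=\limsup_n\|u_n(t)-x(t)\|$$
is continuous, because the $x_n$ are equicontinuous.

Call $t<T$ *regular* if some $E_j$ contains $t$ and all but finitely many $\theta_n(t)$. By Lemma 3.4, almost every $t$ is regular. Let $t$ be regular and let $(v_n)$ be any sequence of vectors. By Theorem 4.1(iii)–(iv), for large $n$ there is $(z_n,\zeta_n)\in\mathcal G_{\theta_n(t)}$ with

$$\|z_n-x_n(t)\|\le6\omega_n,\qquad\|z_n\|\le r,\qquad\langle\xi_n(t),v_n\rangle\le\langle\zeta_n,v_n\rangle.\tag{9}$$

*Claim 1:* For a.e. $t$, $\ \limsup_n\langle\xi_n(t),x(t)-x_n(t)\rangle\le k_0\varrho(t)^2$.

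*Proof of Claim 1:* Use (9) with $v_n=x(t)-x_n(t)$. Then $z_n\rightharpoonup x(t)$ and $\limsup_n\|z_n-x(t)\|=\varrho(t)$. Let $(z_n',\zeta_n')\in\mathcal G_t$ be given by Lemma 3.3. By (6) and $(\mathcal H^c)$(c),
$$\limsup_n\langle\xi_n(t),v_n\rangle\le\limsup_n\langle\zeta_n,x(t)-z_n\rangle=\limsup_n\langle\zeta_n',x(t)-z_n'\rangle\le k_0\varrho(t)^2 .\quad\square$$

*Claim 2:* For all $t\in I$, $x_n(t)\to x(t)$ and $x(t)\in K(t)$.

*Proof of Claim 2:* By Theorem 4.1(iii), assumption $(\mathcal H^c)$ applies to $(u_n(s))_n$ for a.e. $s$. Part (a) gives, for a.e. $t$,
$$\limsup_n\langle f_n(t),x_n(t)-x(t)\rangle\le k(t)\varrho(t)^2 .$$
Part (b), together with (3) and Fatou's lemma, gives
$$\limsup_n\int_0^t\langle g(t,s,u_n(s)),x_n(t)-x(t)\rangle\,ds\le\varrho(t)\int_0^t\mu(t,s)\varrho(s)\,ds .$$
Furthermore, $\langle e_n(t)-\dot x(t),x_n(t)-x(t)\rangle\to0$ and $0\le m_n\le\psi$. Put
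$$\Theta(t):=\max_{s\le t}\varrho(s)^2,\qquad\upsilon(t):=k_0\psi(t)+k(t)+\int_0^t\mu(t,s)\,ds .$$
Combining these estimates with Claim 1, we obtain
$$\limsup_n\langle\dot x_n(t)-\dot x(t),x_n(t)-x(t)\rangle\le\upsilon(t)\Theta(t)\quad\text{a.e.}$$
The inner products on the left are bounded by $4r\psi(t)$, and their integral over $[0,t]$ is $\frac12\|x_n(t)-x(t)\|^2$. Fatou's lemma therefore yields $\Theta(t)\le2\int_0^t\upsilon\Theta$. By Grönwall's inequality, $\Theta\equiv0$. Finally, $x(t)\in K(t)$ by Theorem 4.1(iii). $\square$

*Claim 3:* The triple $(x,f,\chi)$ solves (8).

*Proof of Claim 3:* By Claim 2 and dominated convergence, the Volterra terms converge in $L^1$, and $m_n\to m:=\kappa^{-1}M[x]$ a.e. This gives the equation in (8).

For a.e. $t$, the sequence $(f_n(t))$ is bounded and its weak cluster points lie in the closed convex set $G(t,x(t))$. Lemma 2.1 and the separation theorem imply that $f(t)\in G(t,x(t))$.

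Now use (9) with a constant sequence $v_n=h$. By Claim 2, $z_n\to x(t)$, so (7) applies. With Lemma 2.1, we obtain for a.e. $t$ and all $h$
$$\langle\chi(t),h\rangle\le\limsup_nm_n(t)\langle\xi_n(t),h\rangle\le m(t)\max_{\xi\in D(t,x(t))}\langle\xi,h\rangle .$$
Hence $\chi(t)\in m(t)D(t,x(t))$. ∎

### 4.2. Necessity of the angle condition

For the converse we use the backward counterpart of $(\mathcal H^K)$: for each $r>0$ and some $h_r>0$,

$$d(x,K(s))\le\int_s^ta(\tau,x)\,d\tau\quad\text{if }0\le t-s\le h_r\text{ and }x\in K(t)\cap r\mathbb B.\tag{10}$$

**Theorem 4.3.** *Assume $(\mathcal H^D)$ and (10). Suppose that for all $t_0\in[0,T[$, $x_0\in K(t_0)$ and $v\in\mathcal H$, the problem*
$$v-\dot x(t)\in\kappa^{-1}\big(\|v\|+a(t,x(t))\big)D(t,x(t)),\qquad x(t)\in K(t),\qquad x(t_0)=x_0,$$
*has an absolutely continuous solution on some interval $[t_0,t_1]$ with $t_1>t_0$. Then $(\mathcal A_\kappa)$ holds.*

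*Proof.* Almost every $t_0<T$ has the following two properties. It is a Lebesgue point of $a_0$ and $a_1$. For every integer $r\ge1$, it belongs to one of the corresponding sets $E_j$ of Lemma 3.3 and is a density point of that set.

Fix such a $t_0$, a point $x_0\in K(t_0)$ and a unit vector $p\in N^P(K(t_0);x_0)$. Let $E$ be such a set $E_j$ for some $r>\|x_0\|$, and put
$$\nu:=a(t_0,x_0),\qquad\kappa_0:=\max_{\xi\in D(t_0,x_0)}\langle p,\xi\rangle .$$
For $\lambda>0$, let $x$ be a solution with $v=\lambda p$, and set $m(t):=\kappa^{-1}(\lambda+a(t,x(t)))$. As $h\downarrow0$,
$$\int_{t_0}^{t_0+h}|m(t)-\kappa^{-1}(\lambda+\nu)|\,dt=o(h).$$
Consequently, $\|x(t_0+h)-x_0\|=O(h)$, and the integral of $m$ over $[t_0,t_0+h]\setminus E$ is $o(h)$. By (7), the upper limit of $\max_{\xi\in D(t,x(t))}\langle p,\xi\rangle$ as $t\downarrow t_0$ in $E$ is at most $\kappa_0$. Integrating the inclusion gives
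$$\langle p,x(t_0+h)-x_0\rangle\ge h\big(\lambda-\kappa^{-1}(\lambda+\nu)\kappa_0\big)+o(h).$$

On the other hand, (10) provides $z_h\in K(t_0)$ with $\|z_h-x(t_0+h)\|\le\nu h+o(h)$. Since $p$ is a proximal normal, $\langle p,z_h-x_0\rangle\le O(h^2)$. Thus
$$\langle p,x(t_0+h)-x_0\rangle\le\nu h+o(h).$$
It follows that $\kappa_0\ge\kappa(\lambda-\nu)/(\lambda+\nu)$. Letting $\lambda\to\infty$ gives $\kappa_0\ge\kappa$. ∎

## 5. Volterra state-dependent sweeping processes

We return to problem (1). From here on, $C$ has nonempty closed values and $K$ is the feasible set (2). We consider the following assumptions.

$(\mathcal H_0)$ For each $z$, the function $d(z,C(t,y))$ is measurable in $t$ and continuous in $y$.

$(\mathcal H_1)$ There are $\ell\in[0,1[$, $L\ge0$, $\delta\in\,]0,+\infty]$ and nonnegative $b_0,b_1\in L^1(I)$ such that:

- (a) $d(x,C(t,x))\le\int_s^t(b_0(\tau)+b_1(\tau)\|x\|)\,d\tau$ whenever $s\le t$ and $x\in C(s,x)$;
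- (b) if $z\in C(t,y)$, $\|z-y\|<\delta$ and $\|y'-y\|<\delta$, then some $z'\in C(t,y')$ satisfies
$$\|z'-z\|\le L\|y'-y\|,\qquad\langle z'-z,y'-y\rangle\le\ell\|y'-y\|^2 .$$

$(\mathcal H_2)$ For a.e. $t$, all $x\in K(t)$ and all $h\in T(C(t,x);x)$,
$$\frac{d(z_n+s_nh,C(t,y_n))}{s_n}\to0\quad\text{whenever }y_n\to x,\ \ C(t,y_n)\ni z_n\to x,\ \ s_n\downarrow0 .$$

The last inequality in $(\mathcal H_1)$(b) is Donchev's relaxed one-sided Lipschitz condition (see [11]), imposed here on the moving set. Assumption $(\mathcal H_2)$ is the definition of a Clarke tangent vector, except that the parameter $y$ is also allowed to vary.

As reaction directions at $x\in K(t)$, we take
$$D_C(t,x):=\{\xi:\langle\xi,h\rangle\le\Lambda(t,x;h)\text{ for all }h\in\mathcal H\},$$
where
$$\Lambda(t,x;h):=\limsup_{y\to x,\ z\to x,\ s\downarrow0}\frac{d(z+sh,C(t,y))-d(z,C(t,y))}{s}.$$
Conditions $(\mathcal H^D)$, $(\mathcal A_\kappa)$ and $(\mathcal H^c)$ now refer to $D=D_C$.

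**Lemma 5.1.** *Assume $(\mathcal H_0)$.*

*(i) The sets $K(t)$ are closed, and $(\mathcal H^D)$ holds.*

*(ii) For $x\in K(t)$, the set $D_C(t,x)$ contains $\partial d_{C(t,x)}(x)$. It also contains every weak limit of vectors $\xi_n\in N^P(C(t,y_n);z_n)\cap\mathbb B$ with $y_n\to x$ and $z_n\to x$.*

*(iii) Under $(\mathcal H_2)$, $D_C(t,x)\subset N(C(t,x);x)$ for a.e. $t$ and all $x\in K(t)$.*

*Proof.* (i) The function $d(z,C(t,y))$ is measurable in $t$ and jointly continuous in $(y,z)$. So $K$ has closed values and a measurable graph. Moreover, the upper limit defining $\Lambda$ can be computed over countable dense sets of $(y,z,s)$. Thus $\Lambda$ is measurable in $(t,x)$. It is also upper semicontinuous in $x$ and $1$-Lipschitz in $h$, and $0\le\Lambda(t,x;h)\le\|h\|$ for $x\in K(t)$. Since countably many $h$ suffice to define $D_C$, these facts give $(\mathcal H^D)$.

(ii) Taking $y=x$ shows that $\Lambda$ dominates the Clarke directional derivative of $d_{C(t,x)}$ at $x$. This gives the first assertion. For the second, fix $h$. By (P1), there are $s_n\in\,]0,1/n[$ with
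$$\langle\xi_n,h\rangle\le s_n^{-1}d(z_n+s_nh,C(t,y_n))+1/n,$$
and we pass to the limit.

(iii) Let $h\in T(C(t,x);x)$, $y_n\to x$, $z_n\to x$ and $s_n\downarrow0$. Choose $z_n'\in C(t,y_n)$ with $\|z_n-z_n'\|\le d(z_n,C(t,y_n))+s_n^2$. Then $z_n'\to x$, and
$$d(z_n+s_nh,C(t,y_n))-d(z_n,C(t,y_n))\le d(z_n'+s_nh,C(t,y_n))+s_n^2=o(s_n).$$
Hence $\Lambda(t,x;h)\le0$. ∎

**Proposition 5.1.** *Under $(\mathcal H_0)$, each of the following conditions implies $(\mathcal H_2)$.*

*(i) $C(t,y)=w(t,y)+Q(t,y)S(t)$, where $S(t)$ is an arbitrary closed set, $w(t,\cdot)$ is continuous, and $Q(t,\cdot)$ is a norm-continuous family of invertible bounded operators.*

*(ii) For a.e. $t$, each $x\in K(t)$ has a neighborhood $U$ such that $\{C(t,y):y\in U\}$ is equi-uniformly subsmooth.*

*In case (ii), $D_C(t,x)=N(C(t,x);x)\cap\mathbb B$ for a.e. $t$ and all $x\in K(t)$.*

*Proof.* We omit $t$, and take $h,y_n,z_n,s_n$ as in $(\mathcal H_2)$.

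(i) The points $u_n:=Q(y_n)^{-1}(z_n-w(y_n))\in S$ converge to $u:=Q(x)^{-1}(x-w(x))$, and $Q(x)^{-1}h\in T(S;u)$. So there are $h_n\to Q(x)^{-1}h$ with $u_n+s_nh_n\in S$. Then $z_n+s_nQ(y_n)h_n\in C(y_n)$ and $Q(y_n)h_n\to h$.

(ii) Suppose that $d(z_n+s_nh,C(y_n))>\theta s_n$ along a subsequence, with $\theta>0$. Apply (P2) to $d_{C(y_n)}$ at $z_n$, with $Y=\{z_n+s_nh\}$ and $\epsilon=s_n$, and then use (P1). This gives $\bar z_n\to x$ and $\xi_n\in N^P(C(y_n);\bar z_n)\cap\mathbb B$ with $\langle\xi_n,h\rangle>\theta$. We may assume that $\xi_n\rightharpoonup\xi$, so that $\langle\xi,h\rangle\ge\theta$.

By $(\mathcal H_0)$, every $z\in C(x)$ is a limit of points of $C(y_n)$. Passing to the limit in (4), we find for each $\epsilon>0$ that $\langle\xi,z-x\rangle\le\epsilon\|z-x\|$ for all $z\in C(x)$ near $x$. Since $h$ is tangent, $\langle\xi,h\rangle\le0$, a contradiction.

The final equality follows from Lemma 5.1(ii)–(iii), because $\partial d_{C(x)}(x)=N(C(x);x)\cap\mathbb B$. ∎

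We now come to the main result. Recall from Lemma 3.1 that $(\mathcal H^c)$ holds whenever the feasible sets are ball-compact.

**Theorem 5.1.** *Assume $(\mathcal H^F)$, $(\mathcal H^g)$, $(\mathcal H^c)$, $(\mathcal H_0)$, $(\mathcal H_1)$ and $(\mathcal H_2)$. Put $a_i:=b_i/(1-\ell)$ for $i=0,1$, and*
$$\kappa:=\sqrt{1-L^2}\ \text{ if }L<1,\qquad\kappa:=\frac{1-\ell}{1+L}\ \text{ if }L\ge1 .$$
*Then, for every $x_0\in C(0,x_0)$, problem (1) has a solution with $\|x\|\le R$ and $\|\dot x\|\le\psi$ a.e., where $R$ and $\psi$ are as in Section 4. Moreover, for some measurable $f(t)\in G(t,x(t))$, the reaction $\chi(t):=f(t)+\int_0^tg(t,s,x(s))\,ds-\dot x(t)$ satisfies*

$$\chi(t)\in N(C(t,x(t));x(t)),\qquad\|\chi(t)\|\le\kappa^{-1}M[x](t)\quad\text{a.e.}\tag{11}$$

*The conclusion remains true if $(\mathcal H_1)$ is replaced by $(\mathcal H^K)$ and $(\mathcal A_\kappa)$, for any $a_0,a_1$ and $\kappa$. Without $(\mathcal H_2)$, it holds with $N(C(t,x);x)$ replaced by $\mathbb R_+D_C(t,x)$.*

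*Proof.* In view of Theorem 4.2 and Lemma 5.1, it suffices to derive $(\mathcal H^K)$ and $(\mathcal A_\kappa)$ from $(\mathcal H_0)$ and $(\mathcal H_1)$. In the two claims below, $t$ is fixed and omitted. The first claim uses a damped iteration of the kind studied in [4].

*Claim 1:* If $d(y,C(y))<\delta$, then $d(y,K)\le d(y,C(y))/(1-\ell)$.

*Proof of Claim 1:* For small $\tau>0$, the number
$$q:=\big((1-\tau)^2+2\ell\tau(1-\tau)+L^2\tau^2\big)^{1/2}=1-(1-\ell)\tau+O(\tau^2)$$
is less than $1$. Start from $y_0=y$ and any $z_0\in C(y)$ with $\|y-z_0\|<\delta$. Given $z_j\in C(y_j)$, put $u_j:=y_j-z_j$ and $y_{j+1}:=y_j-\tau u_j$. Assumption $(\mathcal H_1)$(b) provides $z_{j+1}\in C(y_{j+1})$ with
$$\|z_{j+1}-z_j\|\le L\tau\|u_j\|,\qquad-\langle z_{j+1}-z_j,u_j\rangle\le\ell\tau\|u_j\|^2 .$$
Since $u_{j+1}=(1-\tau)u_j-(z_{j+1}-z_j)$, we get $\|u_{j+1}\|\le q\|u_j\|<\delta$, and the iteration continues. Thus $(y_j)$ converges, and its limit lies in $K$ by $(\mathcal H_0)$. Therefore $d(y,K)\le\tau\|y-z_0\|/(1-q)$. Let $\tau\downarrow0$ and take the infimum over $z_0$. $\square$

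Choose $h_r$ so that $\int_s^t(b_0+rb_1)<\delta$ whenever $0\le t-s\le h_r$. Then Claim 1 and $(\mathcal H_1)$(a) give $(\mathcal H^K)$.

*Claim 2:* For $x\in K$ and a unit vector $p\in N^P(K;x)$, there is $\xi\in D_C(x)$ with $\langle p,\xi\rangle\ge\kappa$.

*Proof of Claim 2:* Choose $\gamma\ge0$ such that $P(y):=\langle p,y-x\rangle-\gamma\|y-x\|^2$ is nonpositive on $K$. The set
$$\Sigma:=\{(y,z)\in B(x,1)\times B(x,1):z\in C(y)\}$$
is closed and contains $(x,x)$. By (P3), there are $\alpha_n,\alpha_n'\in\frac1n\mathbb B$ such that
$$J_n(y,z):=-P(y)+\|y-x\|^2+n\|y-z\|^2+\langle\alpha_n,y-x\rangle+\langle\alpha_n',z-x\rangle$$
attains its minimum over $\Sigma$, at a point $(y_n,z_n)$. Since $J_n(x,x)=0$,
$$\|y_n-x\|^2+n\|y_n-z_n\|^2\le P(y_n)+2/n\le3.\tag{12}$$
Hence $y_n-z_n\to0$, and Claim 1 gives $d(y_n,K)\to0$. As $P$ is Lipschitz on bounded sets, $\limsup_nP(y_n)\le0$. Now (12) shows that $y_n\to x$ and $z_n\to x$. In particular, the two ball constraints are inactive for large $n$.

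Set
$$w_n:=2n(y_n-z_n)-\alpha_n',\qquad p_n:=p-2(\gamma+1)(y_n-x)-\alpha_n-\alpha_n' .$$
Then $p_n\to p$, and the gradient of the quadratic function $J_n$ at $(y_n,z_n)$ is $(w_n-p_n,-w_n)$. By minimality, there is a constant $\gamma_n$ such that

$$\langle p_n-w_n,y-y_n\rangle+\langle w_n,z-z_n\rangle\le\gamma_n\big(\|y-y_n\|^2+\|z-z_n\|^2\big)\tag{13}$$

for all $(y,z)$ near $(y_n,z_n)$ with $z\in C(y)$. Taking $y=y_n$ shows that $w_n\in N^P(C(y_n);z_n)$.

Next take $y=y_n+sv$ in (13), with $z$ supplied by $(\mathcal H_1)$(b). Divide by $s$ and let $s\downarrow0$. The choices $v=p_n-w_n$ and $v=-w_n$ give, respectively,

$$\|p_n-w_n\|\le L\|w_n\|,\qquad\langle p_n,w_n\rangle\ge(1-\ell)\|w_n\|^2.\tag{14}$$

Thus $\|p_n\|\le(1+L)\|w_n\|$, so $w_n\ne0$ for large $n$, and
$$\langle p_n,w_n\rangle\ge\frac{1-\ell}{1+L}\|p_n\|\,\|w_n\| .$$
If $L<1$, squaring the first inequality in (14) gives
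$$2\langle p_n,w_n\rangle\ge\|p_n\|^2+(1-L^2)\|w_n\|^2\ge2\sqrt{1-L^2}\,\|p_n\|\,\|w_n\| .$$
In both cases, $\xi_n:=w_n/\|w_n\|$ satisfies $\langle p_n,\xi_n\rangle\ge\kappa\|p_n\|$. Any weak cluster point $\xi$ of $(\xi_n)$ satisfies $\langle p,\xi\rangle\ge\kappa$, and it belongs to $D_C(x)$ by Lemma 5.1(ii). This proves the claim and the theorem. ∎

**Remark 5.1.** Theorem 5.1 contains [23, Theorem 5.1]. The hypotheses on $F$ and $g$ made there imply ours, by [23, Lemma 3.1]. The estimate
$$|d(z,C(t,x))-d(z,C(s,y))|\le|\zeta(t)-\zeta(s)|+L_0\|x-y\|,\qquad L_0<1,$$
with $\zeta$ absolutely continuous, gives $(\mathcal H_0)$ and $(\mathcal H_1)$, with any $\ell=L\in\,]L_0,1[$. Subsmoothness gives $(\mathcal H_2)$. Finally, $K(t)\cap r\mathbb B\subset C(t,r\mathbb B)\cap r\mathbb B$ is compact.

The bounds of [23] are recovered as well. Testing (4) with almost nearest points of $x(t\pm h)$ in $C(t,x(t))$ gives $|\langle\chi,\dot x\rangle|\le\|\chi\|(|\dot\zeta|+L_0\|\dot x\|)$ a.e. The velocity $\dot x$ and the force $\dot x+\chi$ have the same component orthogonal to $\chi$, so
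$$(1-L_0)\|\dot x\|\le|\dot\zeta|+\|\dot x+\chi\| .$$
In the notation of [23], the majorant $\bar r=r+\omega$ satisfies $(1-L_0)\dot{\bar r}\ge|\dot\zeta|+\eta\bar r+\varepsilon$. Grönwall's inequality then gives $\|x\|\le\bar r$ and $\|\dot x\|\le\dot{\bar r}$.

By Lemma 3.1 and Proposition 5.1(i), Theorem 5.1 also contains the existence assertions of [23, Theorem 5.2], of [16, Theorem 7] and, with $C\equiv\mathcal H$, of [23, Theorems 4.3 and 4.4].

**Remark 5.2.** Our proof does not rely on the Galerkin-like scheme of [23]. In Claim 2 of the proof of Theorem 5.1 there, a term $\langle d,d-P_nd\rangle$ is treated as zero, where $P_n$ is an orthogonal projection of finite rank and $d$ is a subgradient of the distance function. This term equals $\|d-P_nd\|^2$ and need not vanish. Discretizing time avoids the difficulty.

**Example 5.1.** Let $A:\mathcal H\to\mathcal H$ be Lipschitz and strongly monotone with modulus $m>0$. Let $S$ be a measurable map with arbitrary nonempty closed values such that, for some nonnegative $b\in L^1(I)$,
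$$d(z,S(t))\le(1+\|z\|)\int_s^tb(\tau)\,d\tau\quad\text{for }s\le t,\ z\in S(s).$$
Then $C(t,y):=S(t)+y-A(y)$ satisfies $(\mathcal H_0)$–$(\mathcal H_2)$, with $\ell=\max\{0,1-m\}$ and $L=1+\operatorname{Lip}A$. Problem (1) becomes
$$\dot x(t)\in-N(S(t);A(x(t)))+F(t,x(t))+\int_0^tg(t,s,x(s))\,ds .$$
If the sets $S(t)$ are ball-compact, so are the sets $K(t)=A^{-1}(S(t))$. Solutions then exist under $(\mathcal H^F)$ and $(\mathcal H^g)$ alone. The unperturbed problem was treated in [22] for subsmooth or positively $\alpha$-far sets.

One may also take $S(t)=S_0(t)+V^\perp$, where $S_0(t)$ is a closed subset of a finite-dimensional subspace $V$. These sets are in general neither ball-compact nor subsmooth. Their normals lie in $V$, so Lemma 3.1(iii) applies, and solutions exist when $F$ and $g$ also satisfy the conditions of Lemma 3.1(ii).

We close the section with a characterization for subsmooth sets. It involves no Lipschitz assumption in the state.

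**Theorem 5.2.** *Assume $(\mathcal H_0)$, condition (ii) of Proposition 5.1, $(\mathcal H^K)$, (10) and $(\mathcal H^c)$(c). For $\kappa\in\,]0,1]$, the following are equivalent.*

*(i) For a.e. $t$, all $x\in K(t)$ and all $p\in N^P(K(t);x)$, there is $\xi\in N(C(t,x);x)\cap\mathbb B$ with $\langle p,\xi\rangle\ge\kappa\|p\|$.*

*(ii) For all $t_0\in[0,T[$, all $x_0\in K(t_0)$, and all $F,g$ satisfying $(\mathcal H^F)$, $(\mathcal H^g)$ and $(\mathcal H^c)$(a)–(b), problem (1) posed on $[t_0,T]$ has a solution satisfying (11).*

*(iii) For all $t_0\in[0,T[$, $x_0\in K(t_0)$ and $v\in\mathcal H$, the problem $\dot x\in v-N(C(t,x);x)$, $x(t_0)=x_0$, has a local solution with*
$$\|v-\dot x(t)\|\le\kappa^{-1}\big(\|v\|+a(t,x(t))\big)\quad\text{a.e.}$$

*Proof.* By Proposition 5.1, $(\mathcal H_2)$ holds and $D_C(t,x)=N(C(t,x);x)\cap\mathbb B$ for a.e. $t$. Thus (i) is $(\mathcal A_\kappa)$, and Theorem 5.1 on $[t_0,T]$ gives (ii). Taking $F\equiv\{v\}$, $g=0$, $c\equiv\|v\|$ and $\sigma=0$ in (ii) gives (iii). Theorem 4.3 shows that (iii) implies (i). ∎

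## 6. Sharpness of the assumptions

For sets independent of the state, no regularity is needed in finite dimensions [2, 9, 25]. One might therefore hope to remove $(\mathcal H_2)$ when $L$ is small, at least for positively $\alpha$-far sets. The next result rules this out.

**Proposition 6.1.** *For each $\epsilon\in\,]0,1/5[$ there is a map $C:\mathbb R^2\rightrightarrows\mathbb R^2$, with $0\in C(0)$, that has the following properties.*

*(i) It is $5\epsilon$-Lipschitz for the Hausdorff distance.*

*(ii) Each $C(y)$ is prox-regular with analytic boundary, and $\|\xi\|\ge(1+9\epsilon^2)^{-1/2}$ for all $z\notin C(y)$ and $\xi\in\partial d_{C(y)}(z)$.*

*(iii) The problem $\dot x\in(0,1)-N(C(x);x)$, $x(0)=0$, has no solution on any interval $[0,T]$ with $T>0$.*

*Proof.* Let $q(\alpha,u):=\alpha^2u/(\alpha^2+u^2)$ for $\alpha<0$, and $q(\alpha,u):=0$ for $\alpha\ge0$. For $\alpha<0$ we have $|q|\le|\alpha|/2$ and
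$$|\partial_uq|=\frac{\alpha^2|\alpha^2-u^2|}{(\alpha^2+u^2)^2}\le1,\qquad|\partial_\alpha q|=\frac{2|\alpha||u|^3}{(\alpha^2+u^2)^2}\le1 .$$
So $q$ is $1$-Lipschitz in each variable. Define
$$\varphi_y(s):=-\epsilon(s-y_1)+2\epsilon\,q(y_1,s-y_1),\qquad C(y):=\{z:z_2\le\varphi_y(z_1)\}.$$
The function $\varphi_y(s)$ is $5\epsilon$-Lipschitz in $y_1$, which gives (i).

As a function of $s$, it is analytic and $3\epsilon$-Lipschitz, and it has a bounded second derivative. Hence $C(y)$ is prox-regular, and its unit outer normals have second coordinate at least $(1+9\epsilon^2)^{-1/2}$. Outside $C(y)$, the Clarke subgradients of the distance are convex combinations of such normals. This proves (ii).

The feasible set is $K=\{x_2\le0\}$. The cone $N(C(x);x)$ is $\{0\}$ if $x_2<0$. If $x_2=0$, then
$$N(C(x);x)=\begin{cases}\mathbb R_+(\epsilon,1)&\text{if }x_1\ge0,\\ \mathbb R_+(-\epsilon,1)&\text{if }x_1<0.\end{cases}$$
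Suppose that $x$ is a solution. Then $\dot x_2=1$ a.e. on $\{x_2<0\}$ and $\dot x_2=0$ a.e. on $\{x_2=0\}$, so $x_2\equiv0$. It follows that $\dot x_1=-\epsilon$ a.e. on $\{x_1\ge0\}$ and $\dot x_1=\epsilon$ a.e. on $\{x_1<0\}$. Thus $x_1^2$ is nonincreasing, and $x_1\equiv0$. This contradicts $\dot x_1=-\epsilon$. ∎

This example satisfies every hypothesis of Theorem 5.1 except $(\mathcal H_2)$, which fails only at the origin. It also shows that $x\mapsto\partial d_{C(x)}(x)$ need not have a closed graph for a Lipschitz map $C$. The closedness asserted in [23, Lemma 2.9] therefore requires an additional hypothesis.

**Example 6.1 (The constants).** The value $\ell=1$ cannot be allowed. Indeed, $C(t,y)=[y+t,+\infty[$ satisfies the inequalities in $(\mathcal H_1)$ with $\ell=L=1$, while $K(t)=\emptyset$ for $t>0$.

For $L<1$, the value $\kappa=\sqrt{1-L^2}$ is optimal. Let $w:=(-L\sqrt{1-L^2},L^2)$, which has norm $L$, and let $C(y):=\{z\in\mathbb R^2:z_2\le\langle w,y\rangle\}$. Then $K$ is a half-plane with unit normal $(L,\sqrt{1-L^2})$, whereas $C(y)$ has unit normal $(0,1)$. By Theorem 5.2, estimate (11) cannot hold for all data with a larger $\kappa$.

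**Example 6.2 (Beyond one-sided Lipschitz dependence).** Let
$$C(y):=\mathbb R^2_++y-Ay,\qquad A=\begin{pmatrix}1&-3\\0&1\end{pmatrix}.$$
Take $y=z=0$ and $y'=(s,s)$ with $s>0$. Every $z'\in C(y')$ satisfies $\langle z',y'\rangle\ge3s^2>\|y'\|^2$, so $(\mathcal H_1)$ fails.

The feasible set is $K=\{x:Ax\ge0\}$. Its normals are the vectors $p=-A^\top\lambda$, where $\lambda\ge0$ is supported on the active constraints, and $\|p\|\le4\|\lambda\|$. If only the $i$-th constraint is active, take for $\xi$ the negative of the $i$-th basis vector. At the origin, take $\xi=-(4,1)/\sqrt{17}$. In each case $\xi\in N(C(x);x)\cap\mathbb B$, and
$$\langle p,\xi\rangle\ge\|\lambda\|/\sqrt{17}\ge\|p\|/17 .$$
By Theorem 5.2, problem (1) is solvable for all $F$ and $g$ satisfying $(\mathcal H^F)$ and $(\mathcal H^g)$. For sets of this form, the angle condition corresponds to the completely-$\mathcal S$ condition of the Skorokhod problem in an orthant [3].
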